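\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gr}{\mathscr{G}(D,d)}
\newcommand{\Xin}{\X_{\mathrm{in}}}
\newcommand{\Xout}{\X_{\mathrm{out}}}
\newcommand{\nin}{n_{\mathrm{in}}}
\newcommand{\nout}{n_{\mathrm{out}}}
\newcommand{\Fin}{F_{\mathrm{in}}}
\newcommand{\Fout}{F_{\mathrm{out}}}
\newcommand{\Sin}{S_{\mathrm{in}}}
\newcommand{\Sout}{S_{\mathrm{out}}}
\newcommand{\Lout}{\Lambda_{\mathrm{out}}}
\newcommand{\sgi}{\sigma_{\mathrm{in}}}
\newcommand{\sgo}{\sigma_{\mathrm{out}}}
\newcommand{\Cin}{\Sigma_{\mathrm{in}}}
\newcommand{\Cout}{\Sigma_{\mathrm{out}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

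\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Dimension-Free Global Convergence and the Sharp Breakdown Point of Iteratively Reweighted Least Squares\\ for Robust Subspace Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fast Median Subspace algorithm fits a subspace to contaminated data by iteratively reweighted least squares (IRLS). Lerman, Li, Maunu and Zhang proved that its dynamically smoothed version recovers a $d$-dimensional subspace from any initialization. They need three deterministic assumptions, and their contraction factor is at least $1-1/(4d)$. We prove that one spectral condition suffices for the same algorithm. In particular, their alignment assumption can be deleted, and their remaining assumptions give the contraction factor $0.57$ in every dimension. The threshold in our condition cannot be raised. For isotropic Gaussian inliers and adversarial outliers of the same magnitude, we show that global convergence breaks down at the inlier-to-outlier ratio $(1+o(1))d/\gamma$, where $\gamma$ is the smoothing quantile. We also prove global convergence for affine subspaces and stability to bounded noise, both of which that work left open.
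\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) is the standard way to fit a subspace to data, but a few corrupted samples can change its output completely. Robust subspace recovery (RSR) asks for a fit that such samples do not affect. One observes a multiset $\X=\Xin\cup\Xout$ of $n$ points in $\R^D$. The inliers $\Xin$ span an unknown $d$-dimensional subspace $L_\star$, and the outliers $\Xout$ may lie anywhere. The task is to find $L_\star$ without knowing which points are which.

The Fast Median Subspace (FMS) algorithm of \citet{fms} repeats PCA with weights inversely proportional to the current residuals. \citet{llmz} added dynamic smoothing, in which a running quantile of the residuals caps the weights. They proved that the resulting algorithm, FMS-DS, converges linearly to $L_\star$ from every initialization. Their proof uses a spectral assumption to keep the iterates near $L_\star$, and a separate alignment assumption to show that the objective decreases there.

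We show that spectral dominance does both jobs. Rather than bound the decrease of the objective by a gradient, we estimate the new iterate directly from its eigenvector equation. This weakens the hypotheses, removes the dimension from the rate, and carries over to affine subspaces and noisy inliers.

\subsection{Contributions}

All of our results concern the algorithms of \citet{llmz} without modification.
\begin{enumerate}
\item We define one statistic $\rho$ of the dataset. If $\rho<1$, then from any initialization every step of FMS-DS multiplies the total inlier residual by at most $\rho$ (Theorem~\ref{thm:main}). The threshold $1$ is optimal. The assumptions of \citet[Theorem~1]{llmz}, with the alignment assumption deleted, imply $\rho<0.57$ (Corollary~\ref{cor:compare}). Thus a constant number of iterations gains a digit of accuracy, whereas the earlier bound needs at least of order $dn/\nin$.
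\item For isotropic Gaussian inliers and adversarial outliers, we determine the breakdown point of FMS-DS, including its constant (Theorem~\ref{thm:sharp}).
\item In the Generalized Haystack Model, we replace the sample size $n\gtrsim D^3\log D$ by $\nin\gtrsim d$, and the inlier-to-outlier ratio $d/\sqrt{D(D-d)}$ by $d/D$ (Proposition~\ref{prop:models}).
\item We prove stability to bounded inlier noise (Theorem~\ref{thm:noise}). We also prove global linear convergence of the affine algorithm (Theorem~\ref{thm:affine}), a guarantee that \citet[Section~4.2]{llmz} conjectured to be possible.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:setup} states the problem and what is known about it, and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:theory} contains our results and the proof of the main theorem. The supporting lemmas and the remaining results are proved in Section~\ref{sec:proofs}.

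\subsection{Notation}

We assume $1\le d<D$ and write $\Gr$ for the set of $d$-dimensional linear subspaces of $\R^D$. The orthogonal projectors onto $L$ and $L^\perp$ are $P_L$ and $Q_L$, abbreviated to $P_\star$ and $Q_\star$ for $L=L_\star$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_j$ and $\sigma_j$ are the $j$th largest eigenvalue and singular value. We put $\nin=|\Xin|$, $\nout=|\Xout|$ and $\gamma_\star=\nin/n$.

For a multiset $\mathcal Z$ of $m$ real numbers and $0\le\gamma<1$, the quantile $q_\gamma(\mathcal Z)$ is its $(\lfloor\gamma m\rfloor+1)$th smallest element. Equivalently,
\begin{equation}\label{eq:quant}
q_\gamma(\mathcal Z)\ge a\quad\Longleftrightarrow\quad|\{z\in\mathcal Z:z<a\}|\le\gamma m.
\end{equation}
We let $q_1$ be the maximum.

\section{Problem Setup and Related Work}\label{sec:setup}

\subsection{Problem Formulation and Background}

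FMS aims to minimize the least absolute deviations objective $F=\Fin+\Fout$ over $\Gr$, where
\[
\Fin(L)=\sum_{x\in\Xin}\dist(x,L),\qquad\Fout(L)=\sum_{x\in\Xout}\dist(x,L).
\]
We measure the error of $L$ by the vector $s(L)=(\sin\theta_1,\dots,\sin\theta_d)$, where $\theta_1\ge\dots\ge\theta_d$ are the principal angles between $L$ and $L_\star$. Its entries are the $d$ largest singular values of $Q_LP_\star$, and also of $Q_\star P_L$. Hence
\[
\|s(L)\|=\|Q_LP_\star\|_F=\|Q_\star P_L\|_F\ge\|P_L-P_\star\|.
\]
The spread of the inliers is measured by the permeance statistic of \citet{reaper}, and the strength of the outliers by their top eigenvalue:
\[
\Sin=\min_{u\in L_\star,\ \|u\|=1}\ \sum_{x\in\Xin}|u^\top x|,\qquad
\Lout=\Big\|\sum_{x\in\Xout}xx^\top\Big\|.
\]
Since the inliers span $L_\star$, we have $\Sin>0$.

\subsection{Review of Related Work}

\subsubsection{Guarantees for FMS}

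\citet{fms} proved convergence to a stationary point, and approximate recovery in special probabilistic models. The closest work to ours is \citet{llmz}, whose Theorem~1 is the strongest deterministic global guarantee for FMS that we know of. It concerns FMS-DS with quantile parameter $\gamma$ and assumes the following, for some $\theta_0\in(0,\pi/2)$.
\begin{itemize}
\item[(A1)] We have $\gamma\le\gamma_\star/2$. For every hyperplane $L_0$ of $L_\star$ and every $L\ne L_\star$ in $\Gr$, fewer than $\gamma n$ points lie in $L_0\cup L$.
\item[(A2)] (Alignment.) We have $\cos\theta_0\,\Sin\ge3\sqrt d\,\Sout$, where
\[
\Sout=\sup_{L\in\Gr,\ \epsilon>0}\Big\|\sum_{x\in\Xout}\frac{P_Lxx^\top Q_L}{\max(\dist(x,L),\epsilon)}\Big\|.
\]
\item[(A3)] (Spectral dominance.) There are $\alpha_0\in(0,\gamma/\gamma_\star)$, $\beta_1>0$ and $\beta_2\ge1$ such that, for all $L\in\Gr$,
\begin{align}
\beta_1\,q_{\alpha_0}(\{\dist(x,L)\}_{x\in\Xin})&\ge\Fin(L)/\nin,\label{eq:A3a}\\
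\beta_2\,q_{\alpha_1}(\{\dist(x,L)\}_{x\in\Xout})&\ge q_{\alpha_0}(\{\|x\|\}_{x\in\Xin}),\label{eq:A3b}\\
\sin\theta_0\,\Lambda_0&\ge20\beta_1\beta_2\Lout.\label{eq:A3c}
\end{align}
Here $\alpha_1=(\gamma n-\alpha_0\nin)/\nout$, and \eqref{eq:A3b} is omitted if $\alpha_1>1$ or $\nout=0$. The number $\Lambda_0$ is the minimum of $\lambda_d(\sum_{x\in\X'}xx^\top)$ over $\X'\subseteq\Xin$ with $|\X'|\ge\alpha_0\nin$.
\end{itemize}
The conclusion is that the iterates converge to $L_\star$ and that
\[
F(L^{(k)})-F(L_\star)\le Cc^k\big(F(L^{(0)})-F(L_\star)\big)
\]
with data-dependent constants $C$ and $c<1$. The estimates in that proof show that the constant it produces satisfies $c\ge1-\gamma_\star/(4d)$. The affine theorem of the same paper assumes that all iterates stay near the true affine subspace, and the analysis of noise is deferred.

\subsubsection{Other Methods for RSR}

The field is surveyed by \citet{overview}. \citet{mzl} analyze gradient descent on $F$ from a good initialization, also under bounded noise. With adversarial outliers, an inlier-to-outlier ratio of order $d$ suffices, up to incoherence or conditioning factors, for a convex relaxation \citep{op}, for PCA with iterative thresholding \citep{torp}, and for spherized gradient descent and RANSAC \citep{adv}. Tyler's M-estimator recovers $L_\star$ when $\gamma_\star\ge d/D$ and $L_\star$ has more points per dimension than any other proper subspace \citep{tme,tme26}. Below $d/D$ the problem is Small Set Expansion hard \citep{hm}. Our optimality statements are about FMS-DS and related reweighting rules. Other estimators can succeed on data where these fail.

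\subsubsection{Iteratively Reweighted Least Squares}

The use of order statistics for dynamic smoothing goes back to \citet{ddfg}. Global linear rates are known for basis pursuit \citep{kvs}, robust regression \citep{stir,pkv} and nuclear norm minimization \citep{kms}. The global rates of \citet{kvs} and \citet{kms} deteriorate with the dimension. Our argument bounds the weighted inlier covariance from below and the weighted outlier residuals from above, as \citet{stir} do in regression. In RSR, the normal equations are replaced by the eigenvector equation behind the $\sin\Theta$ theorem of \citet{dk}. \citet[Lemma~4]{llmz} apply that theorem to confine the iterates. We obtain a contraction by splitting the outlier term along the current iterate.

\section{Review of FMS and Affine FMS}\label{sec:alg}

Fix $\gamma\in(0,\gamma_\star)$ and put
\[
\alpha=\gamma/\gamma_\star\in(0,1),\qquad q(L)=q_\gamma(\{\dist(x,L)\}_{x\in\X}),
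\]
so that $\gamma n=\alpha\nin$. For $L\in\Gr$ and $\epsilon>0$, define
\begin{equation}\label{eq:weights}
w_x=\frac1{\max(\dist(x,L),\epsilon)},\quad A=\sum_{x\in\Xin}w_xxx^\top,\quad B=\sum_{x\in\Xout}w_xxx^\top,\quad W=A+B.
\end{equation}
Let $T_\epsilon(L)$ be the span of $d$ leading eigenvectors of $W$, with ties broken arbitrarily. Starting from any $L^{(0)}$, FMS-DS computes
\begin{equation}\label{eq:alg}
\epsilon_k=\min_{0\le l\le k}q(L^{(l)}),\qquad L^{(k+1)}=T_{\epsilon_k}(L^{(k)}).
\end{equation}
If $\epsilon_k=0$, the algorithm stops, and we set all later iterates equal to $L^{(k)}$.

The smoothed objective is $F_\epsilon(L)=\sum_{x\in\X}\min_{t\ge\epsilon}\frac12(t+\dist(x,L)^2/t)$, with $F_0=F$. The minima are attained at $t=1/w_x$. The update minimizes over $L$ with these values fixed, and lowering $\epsilon$ cannot increase $F_\epsilon$. This gives the known fact \citep[Lemmas~1 and~2]{llmz} that $F_{\epsilon_k}(L^{(k)})$ is nonincreasing on every dataset.

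The affine algorithm, AFMS-DS, maintains a $d$-dimensional affine subspace $\A^{(k)}$. It defines $\epsilon_k$ and $w_x$ in the same way from the distances to $\A^{(k)}$. It then sets $\A^{(k+1)}=m+L_+$, where $m=\sum_xw_xx/\sum_xw_x$ and $L_+$ is spanned by $d$ leading eigenvectors of $\sum_xw_x(x-m)(x-m)^\top$.

\section{Theoretical Analysis}\label{sec:theory}

Section~\ref{sec:main} gives the main theorem and compares it with the earlier guarantee. Sections~\ref{sec:sharp}--\ref{sec:affine} treat the breakdown point, noise and affine subspaces.

\subsection{Main Result for Linear Subspace Recovery}\label{sec:main}

Let $\beta$ be the smallest constant such that
\begin{equation}\label{eq:beta}
\Fin(L)\le\beta\,\nin\,q(L)\qquad\text{for all }L\in\Gr.
\end{equation}
It measures how far the quantile can fall below the mean inlier residual. Its reciprocal appears as $c_3$ in \citet[Lemma~6]{llmz}. Define
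\begin{equation}\label{eq:stats}
\kappa=\frac{\beta\,\nin\Lout}{\Sin^2},\qquad
\eta=\sqrt{\frac\kappa\beta\min\Big(\frac\nout\nin,\ \alpha+2\beta\kappa\Big)},\qquad
\rho=\frac{\kappa+\eta}{1-\alpha}.
\end{equation}
The quantity $\Sin^2/\nin$ is an $\ell_1$ analogue of the smallest inlier eigenvalue, so $\kappa$ is a spectral ratio of outliers to inliers.

\begin{assumption}\label{as:main}
The constant $\beta$ is finite and $\rho<1$.
\end{assumption}

\begin{remark}
Lemma~\ref{lem:weights} below, with $L\neq L_\star$ and $\epsilon=q(L)$, gives $\beta\ge1-\alpha$. Therefore
\begin{equation}\label{eq:simple}
\alpha\le\tfrac12\quad\Longrightarrow\quad\eta\le\sqrt{\kappa+2\kappa^2}\ \text{ and }\ \rho\le2\kappa+2\sqrt{\kappa+2\kappa^2}.
\end{equation}
For $\gamma\le\gamma_\star/2$, the single inequality $\kappa\le1/9$ thus implies Assumption~\ref{as:main}.
\end{remark}

\begin{theorem}[Dimension-free global convergence of FMS-DS]\label{thm:main}
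Under Assumption~\ref{as:main}, for every $L^{(0)}\in\Gr$ and every $k\ge0$,
\begin{equation}\label{eq:contract}
\Fin(L^{(k+1)})\le\rho\,\Fin(L^{(k)}).
\end{equation}
Moreover, $\|P_{L^{(k)}}-P_\star\|\le\|s(L^{(k)})\|\le\rho^k\Fin(L^{(0)})/\Sin$, and
\begin{equation}\label{eq:objrate}
0\le F(L^{(k)})-F(L_\star)\le\frac{1+\eta}{1-\eta}\,\rho^k\big(F(L^{(0)})-F(L_\star)\big).
\end{equation}
\end{theorem}

The proof uses four lemmas, which are proved in Section~\ref{sec:lemmas}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first lemma is an inequality of \citet{reaper}. The second bounds the weighted inlier covariance from below.

\begin{lemma}[Permeance]\label{lem:perm}
Every matrix $M$ with $D$ columns satisfies $\sum_{x\in\Xin}\|Mx\|\ge\Sin\|MP_\star\|_F$. In particular, $\Fin(L)\ge\Sin\|s(L)\|$.
\end{lemma}

\begin{lemma}[Inlier weights]\label{lem:weights}
Let $0<\epsilon\le q(L)$ and $\Phi=\sum_{x\in\Xin}1/w_x$. Then
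\[
\nin\epsilon\le\Phi\le\frac{\Fin(L)}{1-\alpha},\qquad u^\top Au\ge\frac{\Sin^2}\Phi\quad\text{for all unit }u\in L_\star.
\]
This holds whether or not the inliers lie on $L_\star$.
\end{lemma}

The third lemma bounds the residual of a PCA step. It needs no eigenvalue gap and no upper bound on the spectrum.

\begin{lemma}[Residual of PCA]\label{lem:pca}
Let $W\succeq0$ with $\lambda_d(W)>0$, and let $\Gamma=\diag(\lambda_1(W),\dots,\lambda_d(W))$. Let $U\in\R^{D\times d}$ have orthonormal columns with $WU=U\Gamma$, and let $L_+$ be its range. Then
\[
\tr(Q_{L_+}P_\star WP_\star)\le\|Q_\star WU\Gamma^{-1/2}\|_F^2.
\]
\end{lemma}

The fourth lemma is the reason that (A2) can be dropped. It shows that $\kappa$ already controls the alignment of the outliers, however many of them there are.

\begin{lemma}[Spectral control of alignment]\label{lem:align}
Let $\beta<\infty$ and $L,L'\in\Gr$. If the numbers $w_x\ge0$ satisfy $w_x\dist(x,L)\le1$, then
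\[
\Big\|\sum_{x\in\Xout}w_xQ_Lxx^\top P_{L'}\Big\|_F\le\eta\,\Sin.
\]
\end{lemma}

\noindent\textbf{One step.}
Let $0<\epsilon\le q(L)$ and $L_+=T_\epsilon(L)$. Use the notation of \eqref{eq:weights} and of Lemmas~\ref{lem:weights} and~\ref{lem:pca}. Since $W\succeq A$, Lemma~\ref{lem:weights} and the min-max principle give $\lambda_d(W)\ge\Sin^2/\Phi$. By Cauchy--Schwarz and Lemma~\ref{lem:pca},
\begin{equation}\label{eq:cs}
\sum_{x\in\Xin}\|Q_{L_+}P_\star x\|\le\sqrt\Phi\,\Big(\sum_{x\in\X}w_x\|Q_{L_+}P_\star x\|^2\Big)^{1/2}\le\sqrt\Phi\,\|Q_\star WU\Gamma^{-1/2}\|_F.
\end{equation}
The inliers lie on $L_\star$, so the left side is $\Fin(L_+)$ and $Q_\star W=Q_\star B$. We split along the current subspace:
\begin{equation}\label{eq:split}
Q_\star BU=(Q_\star P_L)BU+Q_\star(Q_LBU).
\end{equation}
Since $\|B\|\le\Lout/\epsilon$, Lemma~\ref{lem:perm} bounds the Frobenius norm of the first term by $\Fin(L)\Lout/(\epsilon\Sin)$. Lemma~\ref{lem:align} bounds that of the second by $\eta\Sin$. Using $\|\Gamma^{-1/2}\|\le\sqrt\Phi/\Sin$, we obtain
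\begin{equation}\label{eq:step}
\sqrt\Phi\,\|Q_\star BU\Gamma^{-1/2}\|_F\le\Phi\Big(\kappa\,\frac{\Fin(L)}{\beta\nin\epsilon}+\eta\Big).
\end{equation}
By \eqref{eq:cs}, \eqref{eq:step} and Lemma~\ref{lem:weights}, we have $\Fin(L_+)\le\rho\Fin(L)$ whenever $\Fin(L)\le\beta\nin\epsilon$.

\medskip\noindent\textbf{Induction.}
Suppose that \eqref{eq:contract} holds at all indices below $k$. Choose $l\le k$ with $\epsilon_k=q(L^{(l)})$. By \eqref{eq:beta},
\[
\Fin(L^{(k)})\le\Fin(L^{(l)})\le\beta\nin\epsilon_k.
\]
If $\epsilon_k=0$, then $L^{(k+1)}=L^{(k)}=L_\star$. Otherwise the one-step bound applies. This proves \eqref{eq:contract}, and Lemma~\ref{lem:perm} gives the bound on $s(L^{(k)})$.

\medskip\noindent\textbf{The objective.}
Let $L,L'\in\Gr$. Put $y_x=Q_Lx/\|Q_Lx\|$, or $y_x=0$ if $x\in L$. Then $\dist(x,L)=y_x^\top x$ and $\dist(x,L')\ge y_x^\top Q_{L'}x$. The matrix $Z=\sum_{x\in\Xout}y_xx^\top P_{L'}$ equals $Q_LZP_{L'}$, so Lemma~\ref{lem:align} gives
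\[
\Fout(L)-\Fout(L')\le\tr Z=\tr(ZP_{L'}Q_L)\le\eta\Sin\|Q_LP_{L'}\|_F.
\]
Apply this to the pairs $(L,L_\star)$ and $(L_\star,L)$ and use Lemma~\ref{lem:perm}. We get the following counterpart of \citet[Lemma~5]{llmz}:
\begin{equation}\label{eq:growth}
(1-\eta)\Fin(L)\le F(L)-F(L_\star)\le(1+\eta)\Fin(L).
\end{equation}
Since $\eta\le\rho<1$, \eqref{eq:objrate} follows from \eqref{eq:contract}.
\end{proof}

\begin{remark}[Sharpness]
Take $d=1$ and $D=2$, let the inliers be $N$ copies of $e_1$, and let $\nout\le\gamma n<N$. Then $q(L)$ is always the common inlier distance, so $\beta=1$ and $\Sin=N$.

With the single outlier $\sqrt{N+1}\,e_2$ and $\gamma n=2$, the line spanned by $e_2$ is a fixed point of FMS-DS, while $\rho\to1$ as $N\to\infty$. So the threshold $1$ in Assumption~\ref{as:main} cannot be raised. For large $N$ this dataset satisfies (A1) and (A2), so those two assumptions alone do not give global convergence.

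With $m$ outliers equal to $(\cos2\theta,\sin2\theta)$ and $\gamma n=m$, we have $\rho=2m/(N-m)$. From the line at angle $\theta$, all weights are equal, and the next angle $\theta_+$ satisfies $\tan2\theta_+=m\sin4\theta/(N+m\cos4\theta)$. As $\theta\to0$, this step multiplies $\Fin$ by $2m/(N+m)$. So the factor in \eqref{eq:contract} is asymptotically attained as $m/N\to0$.
\end{remark}

\subsubsection{Discussion of the Assumption}

We first show that Theorem~\ref{thm:main} contains and strengthens \citet[Theorem~1]{llmz}. Note that (A1) implies our standing hypothesis that the inliers span $L_\star$.

\begin{corollary}\label{cor:compare}
Suppose that $\gamma\le\gamma_\star/2$ and that \textup{(A3)} holds, even with $\sin\theta_0$ replaced by $1$. Then $\kappa\le1/20$ and $\rho<0.57$. From every initialization, $L^{(k)}\to L_\star$ and
\[
F(L^{(k)})-F(L_\star)\le2\cdot0.57^k\big(F(L^{(0)})-F(L_\star)\big).
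\]
\end{corollary}

\begin{proof}
We bound $\beta$ by the quantile comparison in the proof of \citet[Lemma~4]{llmz}. Fix $L$ and put $a=q_{\alpha_0}(\{\dist(x,L)\}_{x\in\Xin})/\beta_2$. At most $\alpha_0\nin$ inliers are at distance less than $a$ from $L$. At most $\gamma n-\alpha_0\nin$ outliers are that close: this is trivial when \eqref{eq:A3b} is omitted, and otherwise follows from \eqref{eq:A3b} and $\dist(x,L)\le\|x\|$. Hence $q(L)\ge a$ by \eqref{eq:quant}, and \eqref{eq:A3a} gives $\beta\le\beta_1\beta_2$.

Next, let $u$ attain $\Sin$, and let $t_1\le\dots\le t_{\nin}$ be the values of $|u^\top x|$ on $\Xin$. Since $\alpha_0<1/2$, the integer $m=\lceil\alpha_0\nin\rceil$ is at most $\nin-m+1$. Therefore
\[
\Lambda_0\le\sum_{i\le m}t_i^2\le t_m\sum_{i\le m}t_i\le\frac{\Sin}{\nin-m+1}\cdot\frac{m\Sin}{\nin}\le\frac{\Sin^2}{\nin}.
\]
Now \eqref{eq:A3c} gives $\kappa\le1/20$. By \eqref{eq:simple}, $\eta\le\sqrt{22}/20<1/3$ and $\rho\le(1+\sqrt{22})/10<0.57$. Apply Theorem~\ref{thm:main}.
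\end{proof}

We next verify the assumption in the two models of \citet[Section~4.1.1]{llmz}, with $\nin$ and $\nout$ fixed.

\begin{proposition}[Gaussian inliers]\label{prop:models}
Let $\gamma=\gamma_\star/2$. Let the inliers be i.i.d.\ $N(0,\Cin)$, where $\Cin$ has range $L_\star$ and $\Cin\succeq\sgi^2P_\star/d$.
\begin{enumerate}
\item[\textup{(a)}] \textup{(Adversarial outliers.)} There is an absolute $c>0$ such that, if $d\le c\nin$, the following holds with probability at least $1-2e^{-c\nin}$. Every outlier multiset with $\nout\le\nin/4$ and $\Lout\le c\,\sgi^2\nin/d$ gives $\kappa\le1/20$.
\item[\textup{(b)}] \textup{(Generalized Haystack Model.)} Fix an integer $K\ge1$, and assume $\Cin\preceq K\sgi^2P_\star/d$ and $\nout\le K(D-d)\nin$. Let the outliers be i.i.d.\ $N(0,\Cout)$ with $\sgo^2I/(KD)\preceq\Cout\preceq\sgo^2I/D$, and put $r=\sgo/\sgi$. There are $C,c>0$, depending only on $K$, such that
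\[
\nin\ge Cd+C(r+r^2)\frac dD(\nout+D)
\]
implies $\kappa\le1/20$ with probability at least $1-Ce^{-c\nin}-e^{-(\nout+D)/2}$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:modelproofs}. Part (a) shows that deleting (A2) enlarges the class of admissible datasets. Take $\Cin=\sgi^2P_\star/d$, and let all outliers equal one vector of norm $\sgi/\sqrt d$. Then (a) allows $\nout$ to be a constant multiple of $\nin$. However, $\Sout=\nout\sgi/\sqrt d$ and $\Sin\lesssim\nin\sgi/\sqrt d$, so (A2) forces $\nout\lesssim\nin/\sqrt d$.

For $r\asymp1$, part (b) requires $\nin\gtrsim d+\nout d/D$. Under the same kind of side condition on $\nout$, \citet[Proposition~1]{llmz} require $n\gtrsim D^3\log D$ and $\nin\gtrsim\nout d/\sqrt{D(D-d)}$. For hyperplanes, the required ratio drops from order $\sqrt D$ to a constant. The term $d$ is unavoidable, since the inliers must span $L_\star$.

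\subsection{The Sharp Breakdown Point}\label{sec:sharp}

For isotropic Gaussian inliers, the splitting \eqref{eq:split} locates the exact limit of global convergence. This holds for every $\gamma\in(0,1)$, and the outliers may depend on the inliers.

\begin{theorem}[Breakdown point of FMS-DS]\label{thm:sharp}
For all $\gamma,\delta\in(0,1)$ there are $C,c>0$ with the following property. Let the inliers be i.i.d.\ $N(0,P_\star)$, with $d\le c\nin$. With probability at least $1-Ce^{-c\nin}$, both statements below hold for every outlier multiset with $\nout\le c\nin$.
\begin{enumerate}
\item[\textup{(a)}] If $\Lout\le(1-\delta)\gamma\nin$, then $\|s(L^{(k)})\|\le C(1-\delta/2)^k\|s(L^{(0)})\|$ for all $L^{(0)}$ and all $k$.
\item[\textup{(b)}] Suppose that $\Lout\ge(1+\delta)\gamma\nin$ and that the outliers lie in a one-dimensional subspace $\ell\perp L_\star$. If $L^{(0)}$ is the sum of $\ell$ and a hyperplane of $L_\star$, then $\|P_{L^{(k)}}-P_\star\|=1$ for all $k$.
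\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:sharpproof}. In the usual normalization, the inliers are $N(0,P_\star/d)$ and the outliers are unit vectors. After multiplying the data by $\sqrt d$, we have $\Lout\le d\,\nout$, with equality for collinear outliers. Hence, as $d\to\infty$ and $\nin/d\to\infty$, global convergence against all such outliers breaks down at
\[
\frac{\nin}{\nout}=(1+o(1))\,\frac d\gamma.
\]
Previously only a sufficient ratio $Cd$ was known for FMS-DS, and only for $\nin\gtrsim d^2\log(2d)$ \citep[Proposition~2]{llmz}.

\begin{remark}
As $\gamma\to1$, the threshold tends to $d$. No reweighted PCA whose weights are positive and nonincreasing in the residual can do better from every initialization. Indeed, let the outliers lie on $\ell\perp L_\star$ with $\Lout>\lambda_d(\sum_{x\in\Xin}xx^\top)$. An iterate containing $\ell$ gives them the largest weight. The eigenvalue of $W$ on $\ell$ then exceeds $\lambda_d(A)$, so the next iterate contains $\ell$ as well.
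\end{remark}

\subsection{Stability to Noise}

When the inliers only lie near $L_\star$, the iterates converge linearly until they reach the noise level, and then they stay at that level. The algorithm does not need to know it.

\begin{theorem}[Global stability of FMS-DS]\label{thm:noise}
Suppose that $\dist(x,L_\star)\le\nu$ for all $x\in\Xin$. Suppose also that the dataset obtained by projecting the inliers onto $L_\star$ satisfies Assumption~\ref{as:main}, with statistics $\beta$ and $\rho$. Put $\mathcal E(L)=\nin^{-1}\sum_{x\in\Xin}\dist(P_\star x,L)$. Then FMS-DS, run on the noisy data from any $L^{(0)}$, satisfies
\[
\frac{\Sin}{\nin}\|s(L^{(k)})\|\le\mathcal E(L^{(k)})\le\max\Big\{\Big(\frac{1+\rho}2\Big)^k\mathcal E(L^{(0)}),\ C\nu\Big\}\qquad\text{for all }k,
\]
where $C$ depends only on $\alpha$, $\beta$ and $\rho$.
\end{theorem}

The proof is in Section~\ref{sec:noiseproof}.

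\subsection{Affine Subspace Recovery}\label{sec:affine}

Now let the affine hull of the inliers be $\A_\star=m_\star+L_\star$. Choose any base point $m_\star\in\A_\star$ and any scale $R>0$; these enter only the analysis. Lift each point to $\hat x=(x-m_\star,R)\in\R^{D+1}$ and put
\[
\widehat S=\min_{v\in L_\star\times\R,\ \|v\|=1}\ \sum_{x\in\Xin}|v^\top\hat x|,\qquad
\widehat\Lambda=\Big\|\sum_{x\in\Xout}\hat x\hat x^\top\Big\|,\qquad
\hat\kappa=\frac{\hat\beta\,\nin\widehat\Lambda}{\widehat S^2}.
\]
Here $\hat\beta$ is the smallest constant for which \eqref{eq:beta} holds over all $d$-dimensional affine subspaces.

\begin{assumption}\label{as:affine}
The constant $\hat\beta$ is finite and $\hat\rho:=\sqrt8\,\hat\kappa/(1-\alpha)<1$.
\end{assumption}

\begin{theorem}[Global convergence of AFMS-DS]\label{thm:affine}
Under Assumption~\ref{as:affine}, for every initialization and every $k$, we have $\Fin(\A^{(k+1)})\le\hat\rho\,\Fin(\A^{(k)})$. If $L^{(k)}$ denotes the linear part of $\A^{(k)}$, then
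\[
\Big(\|s(L^{(k)})\|^2+\frac{\dist(m_\star,\A^{(k)})^2}{R^2}\Big)^{1/2}\le\hat\rho^{\,k}\,\frac{\Fin(\A^{(0)})}{\widehat S}.
\]
\end{theorem}

\begin{proposition}[Affine Gaussian inliers]\label{prop:affine}
Let $\gamma=\gamma_\star/2$. Let the inliers be i.i.d.\ $N(m_\star,\Cin)$, where $\Cin$ has range $L_\star$ and $\Cin\succeq R^2P_\star$. There is an absolute $c>0$ such that, if $d\le c\nin$, the following holds with probability at least $1-2e^{-c\nin}$. Every outlier multiset with
\[
\nout\le c\nin\qquad\text{and}\qquad\Big\|\sum_{x\in\Xout}(x-m_\star)(x-m_\star)^\top\Big\|\le cR^2\nin
\]
gives $\hat\kappa\le1/20$, and hence $\hat\rho<0.3$.
\end{proposition}

The proofs are in Sections~\ref{sec:affineproof} and~\ref{sec:modelproofs}. In the Affine Haystack model of \citet[Proposition~4]{llmz}, we can take $R^2=1/d$, and the outliers are Gaussian with mean $m_\star$ and covariance at most $I/d$. Proposition~\ref{prop:affine} then gives global convergence with high probability once $\nin\gtrsim\nout+D$. Only local convergence was known at this ratio. For adversarial outliers of unit size, we need a ratio of order $d$, while their local theorem needs only order $\sqrt d$. So Theorem~\ref{thm:affine} does not contain that local result. By Theorem~\ref{thm:sharp}, arbitrary initialization requires order $d$ already in the linear case.

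\section{Additional Proofs}\label{sec:proofs}

\subsection{Proofs of the Lemmas for Theorem~\ref{thm:main}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
We may assume $\|MP_\star\|_F=1$. There are an orthonormal basis $v_1,\dots,v_d$ of $L_\star$ and numbers $p_j\ge0$ with sum $1$ such that $\|Mx\|^2=\sum_jp_j(v_j^\top x)^2$ on $L_\star$. By concavity of the square root, $\|Mx\|\ge\sum_jp_j|v_j^\top x|$. Sum over $\Xin$. The second claim is the case $M=Q_L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Each of the $\nin$ terms of $\Phi$ is at least $\epsilon$. By \eqref{eq:quant}, at most $\alpha\nin$ inliers have distance less than $\epsilon$. They contribute at most $\alpha\nin\epsilon\le\alpha\Phi$, and the other inliers contribute at most $\Fin(L)$. Hence $(1-\alpha)\Phi\le\Fin(L)$. Finally, Cauchy--Schwarz gives $\Sin^2\le(\sum_{x\in\Xin}|u^\top x|)^2\le\Phi\,u^\top Au$.
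\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pca}]
Let $u_j\in L_+$ and $v_j\in L_\star$ be principal vectors, with angles $\theta_j$. Then $P_{L_+}v_j=\cos\theta_j\,u_j$, and
\[
P_\star Q_{L_+}P_\star=\sum_j\sin^2\theta_j\,v_jv_j^\top,\qquad P_{L_+}Q_\star P_{L_+}=\sum_j\sin^2\theta_j\,u_ju_j^\top.
\]
Both $L_+$ and $L_+^\perp$ are invariant under $W$, and $u_j^\top Wu_j\ge\lambda_d(W)$. Hence
\[
v_j^\top Wv_j\le\cos^2\theta_j\,u_j^\top Wu_j+\sin^2\theta_j\,\lambda_{d+1}(W)\le u_j^\top Wu_j.
\]
Multiplying by $\sin^2\theta_j$ and summing gives
\[
\tr(Q_{L_+}P_\star WP_\star)\le\tr(Q_\star P_{L_+}WP_{L_+})=\|Q_\star U\Gamma^{1/2}\|_F^2.
\]
It remains to note that $U\Gamma^{1/2}=WU\Gamma^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:align}]
Put $y_x=w_xQ_Lx$, so that $\|y_x\|\le1$, and put $d'=\min(d,D-d)$. The range of $Z=\sum_{x\in\Xout}y_xx^\top P_{L'}$ lies in $L^\perp$ and has dimension at most $d'$. Let $\Pi_1$ be the projector onto this range. Then
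\[
\|Z\|_F^2=\|\Pi_1Z\|_F^2\le\Lout J,\qquad\text{where }J=\sum_{x\in\Xout}\|\Pi_1y_x\|^2.
\]
Clearly $J\le\nout$. Since $\Lout=\kappa\Sin^2/(\beta\nin)$, it suffices to prove $J\le(\alpha+2\beta\kappa)\nin$.

We apply \eqref{eq:beta} to a subspace far from $L_\star$. Choose $L^\circ\in\Gr$ such that $d'$ of its principal angles with $L_\star$ equal $\pi/2$. By Lemma~\ref{lem:perm},
\[
\tau:=q(L^\circ)\ge\frac{\sqrt{d'}\,\Sin}{\beta\nin}.
\]
Let $V=P_L\big((L^\circ)^\perp\big)$, a subspace of $L$ of dimension at most $d'$, and let $\Pi_2$ be the projector onto $V$. Since $(L^\circ)^\perp\subseteq L^\perp\oplus V$, every $x$ satisfies
\[
\dist(x,L^\circ)^2\le\dist(x,L)^2+\|\Pi_2x\|^2.
\]
Also $\Pi_1y_x=w_x\Pi_1x$, so $\|\Pi_1y_x\|\dist(x,L)\le\|\Pi_1x\|$. Thus, whenever $\dist(x,L^\circ)\ge\tau$,
\[
\tau^2\|\Pi_1y_x\|^2\le\|\Pi_1x\|^2+\|\Pi_2x\|^2.
\]
The right side sums over $\Xout$ to at most $2d'\Lout$. By \eqref{eq:quant}, at most $\alpha\nin$ points have $\dist(x,L^\circ)<\tau$, and each contributes at most $1$ to $J$. Therefore
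\[
J\le\alpha\nin+\frac{2d'\Lout}{\tau^2}\le(\alpha+2\beta\kappa)\nin.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{sec:noiseproof}

The first inequality is Lemma~\ref{lem:perm} for the projected data. Projection leaves $\Sin$ and the outliers unchanged. It changes each distance by at most $\nu$, so it changes $q(L)$ by at most $\nu$, and $\Fin(L)$ and $F(L)$ by at most $\nin\nu$. Write $\mathcal E_k=\mathcal E(L^{(k)})$, and choose $K\ge\max(1,2\beta)$ so large that
\[
\rho\,\frac{K+1}{K-\beta}+\frac2K\sqrt{\frac\beta{1-\alpha}}\le\frac{1+\rho}2.
\]

\noindent\textbf{Above the noise level.}
Suppose that $\mathcal E_0\ge\dots\ge\mathcal E_k>K\nu$. By \eqref{eq:beta} for the projected data and Lemma~\ref{lem:weights} for the noisy data,
\[
\epsilon_k\ge\frac{\mathcal E_k}\beta-\nu\ge\frac{K-\beta}{K\beta}\,\mathcal E_k\ge\frac{\mathcal E_k}{2\beta},\qquad
\Phi\le\frac{K+1}K\cdot\frac{\nin\mathcal E_k}{1-\alpha}.
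\]
The bound $\lambda_d(W)\ge\Sin^2/\Phi$ and inequality \eqref{eq:cs} remain valid. The left side of \eqref{eq:cs} is now $\nin\mathcal E_{k+1}$. On its right side, write $W=A+B$. Lemmas~\ref{lem:perm} and~\ref{lem:align} for the projected data give \eqref{eq:step} with $\nin\mathcal E_k$ in place of $\Fin(L)$. So $B$ contributes at most
\[
\Phi\,(\kappa+\eta)\frac K{K-\beta}\le\rho\,\frac{K+1}{K-\beta}\,\nin\mathcal E_k.
\]
Since $A\preceq W$, we have $\|A^{1/2}U\Gamma^{-1/2}\|\le1$. So $A$ contributes at most
\[
\sqrt\Phi\,\|Q_\star A^{1/2}\|_F\le\nu\sqrt{\frac{\Phi\nin}{\epsilon_k}}\le2\nin\nu\sqrt{\frac\beta{1-\alpha}}.
\]
By the choice of $K$, $\mathcal E_{k+1}\le\frac{1+\rho}2\mathcal E_k$. By induction, the geometric bound holds up to the first index $l$ with $\mathcal E_l\le K\nu$, and for all indices if there is no such $l$.

\medskip\noindent\textbf{At the noise level.}
By Lemma~\ref{lem:weights}, $\epsilon_l\le(K+1)\nu/(1-\alpha)$. At most $\alpha\nin$ points are closer than $\epsilon_l$ to $L^{(l)}$, and smoothing raises the term of each by at most $\epsilon_l/2$. For $k\ge l$, monotonicity of the smoothed objective therefore gives
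\[
F(L^{(k)})\le F_{\epsilon_k}(L^{(k)})\le F_{\epsilon_l}(L^{(l)})\le F(L^{(l)})+\nin\epsilon_l.
\]
Passing to the projected data and using \eqref{eq:growth}, we obtain
\[
(1-\eta)\mathcal E_k\le(1+\eta)K\nu+2\nu+\frac{(K+1)\nu}{1-\alpha}.
\]
Since $\eta\le\rho<1$, this proves $\mathcal E_k\le C\nu$.\qed

\subsection{Proof of Theorem~\ref{thm:affine}}\label{sec:affineproof}

The algorithm commutes with translations, so we take $m_\star=0$. Write the current iterate as $\A=b+L$ with $b\perp L$. The residual of $x$ is $Q_Lx-b=[Q_L,\,-b/R]\,\hat x$. Lemma~\ref{lem:perm} for the lifted inliers gives
\begin{equation}\label{eq:affperm}
\Fin(\A)\ge\widehat S\,\big(\|s(L)\|^2+\|b\|^2/R^2\big)^{1/2}.
\end{equation}
So the second claim follows from the first. By the induction in the proof of Theorem~\ref{thm:main}, it suffices to show that the next iterate $\A_+=m+L_+$ satisfies $\Fin(\A_+)\le\hat\rho\Fin(\A)$ whenever $0<\epsilon\le q(\A)$ and $\Fin(\A)\le\hat\beta\nin\epsilon$.

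The proof of Lemma~\ref{lem:weights} gives $\Phi\le\Fin(\A)/(1-\alpha)$ and, with $\lambda=\widehat S^2/\Phi$,
\begin{equation}\label{eq:afflow}
\sum_{x\in\Xin}w_x(u^\top x+tR)^2\ge\lambda\,(\|P_\star u\|^2+t^2)\qquad\text{for all }u\in\R^D,\ t\in\R.
\end{equation}
In this proof, let $W=\sum_{x\in\X}w_x(x-m)(x-m)^\top$ and $\Omega=\sum_{x\in\X}w_x$. Taking $u\in L_\star$ and $tR=-u^\top m$ in \eqref{eq:afflow} shows that $\lambda_d(W)\ge\lambda$. Let $U$ and $\Gamma$ be as in Lemma~\ref{lem:pca}.

\medskip\noindent\textbf{Normalized coordinates.}
Define
\[
f(x)=\big(\Gamma^{-1/2}U^\top(x-m),\ \Omega^{-1/2}\big)\in\R^{d+1}.
\]
Then $\sum_{x\in\X}w_xf(x)f(x)^\top=I$. Since $f$ is affine, $f(x)=G^\top\hat x$ for a matrix $G$. For a unit vector $a\in\R^{d+1}$, write $Ga=(u,t)$. We have $\|u\|^2\le\|\Gamma^{-1}\|\le1/\lambda$. Moreover, \eqref{eq:afflow} gives $1=\sum_{x\in\X}w_x(a^\top f(x))^2\ge\lambda t^2$. Hence $\|G\|^2\le2/\lambda$.

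\medskip\noindent\textbf{The new residuals.}
Write $P_\star x-m=P_\star(x-m)-Q_\star m$, and recall that $\sum_{x\in\X}w_x(x-m)=0$. By Lemma~\ref{lem:pca},
\begin{align*}
\sum_{x\in\Xin}w_x\dist(x,\A_+)^2&\le\sum_{x\in\X}w_x\|Q_{L_+}(P_\star x-m)\|^2\\
&=\tr(Q_{L_+}P_\star WP_\star)+\Omega\|Q_{L_+}Q_\star m\|^2\\
&\le\|Q_\star WU\Gamma^{-1/2}\|_F^2+\Omega\|Q_\star m\|^2=\Big\|\sum_{x\in\X}w_xQ_\star x\,f(x)^\top\Big\|_F^2.
\end{align*}
Only outliers contribute to the last sum. Cauchy--Schwarz and the bound on $G$ now give
\begin{equation}\label{eq:affstep}
\Fin(\A_+)\le\frac{\sqrt2\,\Phi}{\widehat S}\,\Big\|\sum_{x\in\Xout}w_xQ_\star x\,\hat x^\top\Big\|_F.
\end{equation}

\noindent\textbf{The outlier term.}
Split $Q_\star x=H\hat x+Q_\star(Q_Lx-b)$, where $H=Q_\star[P_L,\,b/R]$. By \eqref{eq:affperm}, $\|H\|_F\le\Fin(\A)/\widehat S$. Also $w_x\|Q_Lx-b\|\le1$. So the norm in \eqref{eq:affstep} is at most
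\[
\frac{\Fin(\A)\widehat\Lambda}{\epsilon\widehat S}+\sqrt{\nout\widehat\Lambda}\le\hat\kappa\widehat S+\sqrt{\nout\widehat\Lambda}.
\]
Testing with the vector $(0,1)\in L_\star\times\R$ gives $\widehat\Lambda\ge\nout R^2$ and $\widehat S\le\nin R$. Letting an affine subspace tend to infinity in \eqref{eq:beta} gives $\hat\beta\ge1$. Therefore
\[
\sqrt{\nout\widehat\Lambda}\le\widehat\Lambda/R\le\nin\widehat\Lambda/\widehat S\le\hat\kappa\widehat S.
\]
Substituting into \eqref{eq:affstep}, we get $\Fin(\A_+)\le\sqrt8\,\hat\kappa\,\Phi\le\hat\rho\,\Fin(\A)$.\qed

\subsection{Estimates for Gaussian Samples}

We use the following standard facts about a $p\times m$ standard Gaussian matrix $G$ \citep{ds,versh}. First, $\E\|G\|\le\sqrt m+\sqrt p$, and $\E\sigma_p(G)\ge\sqrt m-\sqrt p$ if $m\ge p$. Second, $\E\|GG^\top-mI\|\le C(\sqrt{pm}+p)$. Third, a $1$-Lipschitz function of $G$ deviates from its mean by more than $t$, in a given direction, with probability at most $e^{-t^2/2}$.

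Let $g,g_1,\dots,g_N$ be i.i.d.\ $N(0,I_d)$, and write $\hat g=(g,1)$. The next two lemmas concern matrices with $d+1$ columns. Taking the last column to be zero gives the same statements for $g$.

\begin{lemma}[Uniform law]\label{lem:ulln}
Let $f,h:[0,\infty)\to\R$ be bounded and Lipschitz, and let $K,t>0$. There is $c=c(f,h,K,t)>0$ such that, if $d\le cN$, then with probability at least $1-e^{-cN}$,
\[
\sup_{\|M\|_F,\|M'\|_F\le K}\Big|\frac1N\sum_{i=1}^Nf(\|M\hat g_i\|^2)\,h(\|M'\hat g_i\|^2)-\E\big[f(\|M\hat g\|^2)\,h(\|M'\hat g\|^2)\big]\Big|\le t.
\]
\end{lemma}

\begin{proof}
By the bounded differences inequality, it suffices to bound the mean of the supremum by $C(f,h,K)\sqrt{d/N}$. Symmetrize with independent signs $\xi_i$. The contraction principle \citep[Theorem~4.12]{lt} states that composing a class of functions with a $1$-Lipschitz map vanishing at $0$ at most doubles its Rademacher average. Write $4fh=(f+h)^2-(f-h)^2$. Apply the principle first to the square, which is Lipschitz on bounded sets, and then to $f-f(0)$ and $h-h(0)$. The mean is then at most a constant times
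\[
\frac1{\sqrt N}+\frac1N\,\E\sup_{\|M\|_F\le K}\Big|\sum_i\xi_i\|M\hat g_i\|^2\Big|\le\frac1{\sqrt N}+\frac{K^2}N\,\E\Big\|\sum_i\xi_i\hat g_i\hat g_i^\top\Big\|.
\]
The last norm is at most $\|\sum_i\xi_i(g_ig_i^\top-I)\|+\|\sum_i\xi_ig_i\|+|\sum_i\xi_i|$. Each of these terms has mean $O(\sqrt{dN})$. For the first, condition on the signs and apply the second standard fact to each sign class.
\end{proof}

\begin{lemma}[Small balls]\label{lem:small}
For $M\ne0$ and $a>0$, we have $\Pr(\|M\hat g\|\le a\|M\|_F)\le\sqrt e\,a$. For each $p\in(0,1)$ there is $c>0$ such that, if $d\le cN$, the following holds with probability at least $1-2e^{-cN}$. We have $\|\sum_i\hat g_i\hat g_i^\top\|\le5N$, and for all $M$,
\[
\sum_i\|M\hat g_i\|\le3N\|M\|_F,\qquad\big|\{i:\|M\hat g_i\|<\tfrac p8\|M\|_F\}\big|\le pN.
\]
\end{lemma}

\begin{proof}
Normalize $\|M\|_F=1$. For a unit vector $v=(u,b)$ and $t>0$, put $\zeta=1+2t\|u\|^2$. Since $v^\top\hat g\sim N(b,\|u\|^2)$,
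\[
\E e^{-t(v^\top\hat g)^2}=\zeta^{-1/2}e^{-tb^2/\zeta}\le(\zeta+2tb^2)^{-1/2}=(1+2t)^{-1/2}.
\]
The variable $\|M\hat g\|^2$ is a convex combination of such squares, so it obeys the same bound by Jensen's inequality. Markov's inequality with $t=1/(2a^2)$ gives the first claim.

If $d\le N/4$, then $\|\sum_ig_ig_i^\top\|\le4N$ with probability at least $1-e^{-N/8}$. This gives the bound $5N$, and Cauchy--Schwarz then bounds $\sum_i\|M\hat g_i\|$. For the count, apply Lemma~\ref{lem:ulln} with $h=1$ and accuracy $p/2$. Take for $f$ the piecewise linear cutoff that equals $1$ below $(p/8)^2$ and $0$ above $(p/4)^2$. Its mean is at most $\sqrt e\,p/4<p/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharpproof}

Put $N=\nin$, and write the inliers as $U_\star g_i$, where the columns of $U_\star$ form an orthonormal basis of $L_\star$. Fix $t\in(0,1/4)$ so small that
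\begin{equation}\label{eq:t}
\frac{(1+t)(1-\delta)}{(1-2t)^2}\le1-\frac{3\delta}4,\qquad(1+2t)^2<1+\delta.
\end{equation}

\noindent\textbf{The population quantile.}
For $M\ne0$ with $d$ columns, define $\psi(M)$ by $\Pr(\|Mg\|\le\psi(M))=\gamma$, and set $\psi(0)=0$. The function $\psi$ is positively homogeneous, depends only on the singular values of $M$, and is nondecreasing in each of them. For a vector $s\in\R^d$, we write $\psi(s)=\psi(\diag(s))$. Let $z$ be the $\gamma$-quantile of $|\xi|$, where $\xi\sim N(0,1)$. By Lemma~\ref{lem:small} and Markov's inequality,
\begin{equation}\label{eq:psinorm}
\frac\gamma{\sqrt e}\|M\|_F\le\psi(M)\le\frac{\|M\|_F}{\sqrt{1-\gamma}}.
\end{equation}

We use the S-inequality of \citet{lo}. It states that if a closed symmetric convex set $\mathcal K$ and a symmetric slab $\mathcal S$ have the same standard Gaussian measure $\mu$, then $\mu(a\mathcal K)\ge\mu(a\mathcal S)$ for $a\ge1$, and $\mu(a\mathcal K)\le\mu(a\mathcal S)$ for $0\le a\le1$. Apply it to $\mathcal K=\{y:\|My\|\le\psi(M)\}$. We obtain $c_1\in(0,1-\gamma)$, depending only on $\gamma$ and $t$, such that for all $M\ne0$,
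\begin{equation}\label{eq:S}
\Pr\big(\|Mg\|\le(1-t)\psi(M)\big)\le\gamma-c_1,\qquad\Pr\big(\|Mg\|\le(1+t)\psi(M)\big)\ge\gamma+c_1.
\end{equation}
The second bound also holds for $M=0$. Since $\Pr(\|M'g\|>\|M'\|_F/\sqrt{c_1})\le c_1$, it implies
\begin{equation}\label{eq:psipert}
\psi(M+M')\le(1+t)\psi(M)+\|M'\|_F/\sqrt{c_1}.
\end{equation}

\noindent\textbf{The population covariance.}
Let $\omega(r)=\min(1,1/r)$. We claim that
\begin{equation}\label{eq:stein}
\E\big[\omega(\|Mg\|)\,gg^\top\big]\succeq\gamma I\ \text{ if }\psi(M)=1,\qquad\text{and}\qquad\E\big[\omega(|\xi|/z)\,\xi^2\big]=\gamma.
\end{equation}
We may take $M=\diag(s)$, and then the matrix is diagonal by symmetry. Write $g=(\xi_1,\dots,\xi_d)$ and $r=\|Mg\|$. Gaussian integration by parts in $\xi_j$ gives
\[
\E[\omega(r)\xi_j^2]=\Pr(r\le1)+\E\Big[\mathbf 1_{\{r>1\}}\,\frac1r\Big(1-\frac{s_j^2\xi_j^2}{r^2}\Big)\Big]\ge\gamma.
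\]
Equality holds if $s_j$ is the only nonzero entry of $s$. This proves \eqref{eq:stein}. The scalar identity is familiar from the theory of the estimator of \citet{huber}.

\medskip\noindent\textbf{The sample.}
For small $c$, the following hold with probability at least $1-Ce^{-cN}$, for all $M$ with $\psi(M)=1$ and all unit $u\in\R^d$.
\begin{itemize}
\item[(i)] At most $(\gamma-c_1/2)N$ indices satisfy $\|Mg_i\|\le1-2t$, and at least $(\gamma+c_1/2)N$ satisfy $\|Mg_i\|\le1+2t$.
\item[(ii)] $\sum_i\omega(\|Mg_i\|)(u^\top g_i)^2\ge(1-t)\gamma N$.
\item[(iii)] $\sum_i\omega(|u^\top g_i|/z)(u^\top g_i)^2\le(1+t)\gamma N$.
\end{itemize}
Each follows from Lemma~\ref{lem:ulln}, since $\|M\|_F\le\sqrt e/\gamma$ by \eqref{eq:psinorm}. For (i), use \eqref{eq:S} and the piecewise linear cutoffs that fall from $1$ to $0$ on $[(1-2t)^2,(1-t)^2]$ and on $[(1+t)^2,(1+2t)^2]$. For (ii), use \eqref{eq:stein} with $f(y)=\omega(\sqrt y)$ and $h(y)=\min(y,K)$, where $K$ satisfies $\E(\xi^2-K)_+\le t\gamma/2$. For (iii), put $y=(u^\top g_i)^2$ and bound the summand by
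\[
\min(y,z\sqrt y)\le\min(y,z\sqrt y,zK')+zy/K',\qquad K'=10z/(t\gamma).
\]
The first term on the right is bounded and Lipschitz in $y$, with mean at most $\gamma$ by \eqref{eq:stein}. The second sums to at most $5zN/K'=t\gamma N/2$ by Lemma~\ref{lem:small}.

We work on this event and take $c\le c_1/4$. Then $\gamma N\le\gamma n<(\gamma+c_1/2)N<N$. The inlier distances to $L$ are $\|Q_LU_\star g_i\|$, and $Q_LU_\star$ has singular values $s(L)$. So (i) gives, for every admissible outlier multiset and every $L$,
\begin{equation}\label{eq:qpsi}
(1-2t)\,\psi(s(L))\le q(L)\le(1+2t)\,\psi(s(L)).
\end{equation}
For $L=L_\star$, all three terms vanish.

\medskip\noindent\textbf{Proof of (a).}
Put $\psi_k=\psi(s(L^{(k)}))$. By \eqref{eq:psinorm}, it suffices to prove $\psi_{k+1}\le(1-\delta/2)\psi_k$ for all $k$. Assume this at all earlier indices. If $\psi_k=0$, the algorithm stops at $L_\star$. Otherwise, \eqref{eq:qpsi} and $\psi_0\ge\dots\ge\psi_k$ give $(1-2t)\psi_k\le\epsilon_k\le2\psi_k$.

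Let $L=L^{(k)}$ and $M=Q_LU_\star/\psi_k$. The weight of the $i$th inlier is at least $(1-2t)\omega(\|Mg_i\|)/\epsilon_k$. By (ii),
\[
\lambda_d(W)\ge\lambda:=(1-2t)^2\gamma N/\epsilon_k.
\]
The eigenvector equation $U=WU\Gamma^{-1}$ and \eqref{eq:split} give
\[
Q_\star U=(Q_\star P_L)BU\Gamma^{-1}+Q_\star Q_LBU\Gamma^{-1}.
\]
We have $\|BU\Gamma^{-1}\|\le\Lout/(\epsilon_k\lambda)\le\tau:=(1-\delta)/(1-2t)^2$. So the singular value vector $s'$ of the first term satisfies $s'\le\tau s(L)$ entrywise. Since $\|w_xQ_Lx\|\le1$, the second term has Frobenius norm at most
\[
\sqrt{\nout\Lout}/\lambda\le8\sqrt{c/\gamma}\,\psi_k.
\]
The singular value vector is $1$-Lipschitz in the Frobenius norm \citep{mirsky}, so $\|s(L^{(k+1)})-s'\|\le8\sqrt{c/\gamma}\,\psi_k$. By \eqref{eq:psipert} and \eqref{eq:t},
\[
\psi_{k+1}\le\Big((1+t)\tau+8\sqrt{\frac c{\gamma c_1}}\Big)\psi_k\le\Big(1-\frac\delta2\Big)\psi_k,
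\]
provided that $c\le\gamma c_1\delta^2/1024$.

\medskip\noindent\textbf{Proof of (b).}
Suppose that each of $L^{(0)},\dots,L^{(k)}$ is the sum of $\ell$ and a hyperplane of $L_\star$. The inlier distances to $L^{(k)}$ are $|u^\top g_i|$ for a unit vector $u$, and \eqref{eq:qpsi} gives $0<\epsilon_k\le(1+2t)z$. The weight of the $i$th inlier is thus at most $(1+2t)\omega(|u^\top g_i|/z)/\epsilon_k$. The inliers span $L_\star$ by (ii). Together with (iii) and \eqref{eq:t}, this gives
\[
0<\lambda_d(A)\le(1+2t)^2\gamma N/\epsilon_k<\Lout/\epsilon_k.
\]
The outliers lie in $L^{(k)}$, so $B=(\Lout/\epsilon_k)P_\ell$. Hence $W$ has range $\ell\oplus L_\star$, and the eigenspace of its smallest positive eigenvalue lies in $L_\star$. It follows that $L^{(k+1)}$ is again the sum of $\ell$ and a hyperplane of $L_\star$.\qed

\subsection{Proofs of Propositions~\ref{prop:models} and~\ref{prop:affine}}\label{sec:modelproofs}

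Put $N=\nin$, so that $\gamma n=N/2$. In the linear case, put $R=\sgi/\sqrt d$ and $m_\star=0$. Write the inliers as $m_\star+\Cin^{1/2}U_\star g_i$, and work on the event of Lemma~\ref{lem:small} with $p=1/4$.

The inlier distances to any linear or affine subspace have the form $\|M\hat g_i\|$. Their sum is at most $3N\|M\|_F$, and at most $N/4$ of them are below $\|M\|_F/32$. Each functional in the definition of $\Sin$ or $\widehat S$ has the form $v^\top\hat g_i$ with $\|v\|\ge R$. So both statistics are at least $3NR/128$.

\medskip\noindent\textbf{Adversarial outliers.}
If $\nout\le N/4$, then at most $N/2$ distances are below $\|M\|_F/32$. By \eqref{eq:quant}, both $\beta$ and $\hat\beta$ are at most $96$. Thus $\kappa\le C\Lout/(NR^2)$ and $\hat\kappa\le C\widehat\Lambda/(NR^2)$ for an absolute $C$. The first bound proves Proposition~\ref{prop:models}(a). The second proves Proposition~\ref{prop:affine}, because
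\[
\widehat\Lambda\le\Big\|\sum_{x\in\Xout}(x-m_\star)(x-m_\star)^\top\Big\|+\nout R^2.
\]

\noindent\textbf{The Haystack Model.}
Put $\bar d=D-d$, and let constants depend on $K$. We claim that for some constant $a>0$, with probability at least $1-2e^{-cN}$,
\begin{equation}\label{eq:far}
\big|\{x\in\Xout:\dist(x,L)<a\,\sgo\sqrt{\bar d/D}\}\big|\le N/4\qquad\text{for all }L\in\Gr.
\end{equation}
We have $\dist(\Cout^{1/2}y,L)\ge\sgo(KD)^{-1/2}\dist(y,\Cout^{-1/2}L)$. So it suffices to treat standard Gaussian outliers, with a threshold proportional to $\sqrt{\bar d}$. Adding outliers only increases the count, so for this claim we may assume $\nout=K\bar dN$. Choose $d_0$ such that $\log(4eKj)\le j/64$ for all $j\ge d_0$.

If $\bar d<d_0$, then $D\le(d_0+1)d$. The claim follows from Lemma~\ref{lem:small}, applied to the outliers in dimension $D$ with $p=1/(4Kd_0)$ and $M=[Q_L,\,0]$.

If $\bar d\ge d_0$, put $m=\lceil N/4\rceil$; we may assume $m\ge144d$. For a $D\times m$ standard Gaussian matrix $G$, let $\varphi(G)$ be its Frobenius distance to the matrices of rank at most $d$. This function is $1$-Lipschitz, and we check that $\E\varphi(G)\ge\sqrt{m\bar d}/2$.
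\begin{itemize}
\item If $D\le36d$, then $m\ge4D$. Use $\varphi(G)\ge\sqrt{\bar d}\,\sigma_D(G)$ and $\E\sigma_D(G)\ge\sqrt m/2$.
\item If $D>36d$, use $\varphi(G)\ge\|G\|_F-\sqrt d\,\|G\|$. Its mean is at least $(\sqrt{2/\pi}-\frac16-\frac1{12})\sqrt{mD}\ge\sqrt{mD}/2$.
\end{itemize}
Therefore $\Pr(\varphi(G)<\sqrt{m\bar d}/4)\le e^{-m\bar d/32}$. There are at most $(4eK\bar d)^m\le e^{m\bar d/64}$ sets of $m$ outliers. So with probability at least $1-e^{-m/64}$, no $m$ outliers are all closer than $\sqrt{\bar d}/4$ to one $d$-dimensional subspace. This proves \eqref{eq:far}.

Now let $M=Q_L\Cin^{1/2}U_\star$. By \eqref{eq:far} and the inlier count,
\[
q(L)\ge\min\Big(\frac{\|M\|_F}{32},\ a\,\sgo\sqrt{\bar d/D}\Big).
\]
Also $\|M\|_F^2\le K\sgi^2\min(d,\bar d)/d\le2K\sgi^2\bar d/D$. Since $\Fin(L)\le3N\|M\|_F$, we get $\beta\le C'(1+1/r)$. Finally, $\Lout\le6\sgo^2(\nout+D)/D$ with probability at least $1-e^{-(\nout+D)/2}$. Combining these bounds,
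\[
\kappa\le C''(r+r^2)\,\frac{d\,(\nout+D)}{DN},
\]
which proves Proposition~\ref{prop:models}(b).\qed

\section{Conclusion}

Spectral dominance of the inliers is enough for FMS with dynamic smoothing to converge from every initialization, at a rate that does not depend on the dimensions. The same estimate gives global convergence for affine subspaces and stability to bounded noise. For isotropic Gaussian inliers, it gives the exact breakdown ratio $d/\gamma$.

Several questions remain. Our exact threshold relies on isotropy, and we do not know the constant for general covariances. The failure in Theorem~\ref{thm:sharp}(b) uses a special initialization, so a random start might tolerate more outliers. Finally, Theorem~\ref{thm:noise} is a worst-case bound, and for random noise one may hope for an error that decreases with the sample size.

\end{document}
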